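\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\F}{\mathcal F}
\newcommand{\HH}{\mathcal H}
\newcommand{\R}{\mathcal R}
\newcommand{\PP}{\mathcal P}
\newcommand{\RR}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\tr}{tr}
\newcommand{\xc}{\mathsf{xc}}
\newcommand{\sxc}{\mathsf{xc}_{\mathrm{psd}}}
\newcommand{\tw}{\mathsf{tw}}
\newcommand{\subw}{\mathsf{subw}}
\newcommand{\entw}{\mathsf{entw}}

\title{Convex Representations of Join Queries:\\
Tight Bounds for Linear and Semidefinite Formulations}
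\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Factorised representations compress the result of a join query by following tree decompositions. We ask whether linear or semidefinite programming can compress it further. For a fixed join query we study the \emph{marginal polytope}: the convex hull of the answers, each encoded by the tuple that it uses in every atom.

First, we determine the linear extension complexity of this polytope on \emph{every} database, up to a polylogarithmic factor. It is the least number of partial answers needed to supply each answer with a tree decomposition. Consequently, its worst-case exponent in the database size $N$ is exactly the entropic width of the query. Second, on the complete database with $n$ elements, even semidefinite formulations need size $n^{\tw+1}$ up to a polylogarithmic factor, where $\tw$ is the treewidth. So the junction tree linear program is worst-case optimal, including the constant in the exponent.

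Third, we consider the coarser polytope that records only the values of single variables, for which linear programs simulate $\{\cup,\times\}$-circuits. Here we prove worst-case semidefinite lower bounds of $N^{\Omega(\subw^{1/4})}$, where $\subw$ is the submodular width, and of $N^{\Omega(\tw/\log\tw)}$ for bounded arity. This extends the dichotomy of Berkholz and Vinall-Smeeth from circuits to semidefinite programs. All bounds are unconditional.
\end{abstract}

\section{Introduction}

The result of a join query can be far larger than the database, so one would like to store it in a compressed form that can still be used. The standard solution is a $\{\cup,\times\}$-circuit, or d-representation, built along tree decompositions of the query~\cite{OZ}. Berkholz and Vinall-Smeeth~\cite{BV} established limits for this format. On suitable databases of size $N$, such circuits have size $N^{\Omega(\tw)}$ if the arity is bounded, and $N^{\Omega(\subw^{1/4})}$ in general. These bounds concern representations that are themselves assembled from unions and products. They leave open whether \emph{a different kind of representation can beat tree decompositions}.

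In this paper we address that question for \emph{extended formulations}. An extended formulation describes the convex hull of the answers as the projection of the feasible region of a linear or semidefinite program. It allows one to find a cheapest answer under any linear cost function, and to optimise over distributions on the answers subject to linear side constraints; see~\cite{CCNR} for database applications. The program may depend on the database in an arbitrary way and need not resemble any decomposition.

As usual, we identify the query with a relational structure $\A$, the database with a structure $\B$, and the result with the set $\Hom(\A,\B)$ of homomorphisms. The query is fixed. There are two natural ways to encode an answer as a $0/1$-vector. Recording the tuple used by each atom gives the \emph{marginal polytope} $M(\A,\B)$, a central object in the theory of graphical models~\cite{WJ}. Recording only the value of each variable gives the \emph{value polytope} $P(\A,\B)$. We write $\xc$ and $\sxc$ for the least size of a linear and of a semidefinite formulation.

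\begin{example}
Take the query $E(x,y)\wedge E(y,z)\wedge E(z,w)\wedge E(w,x)$ and let $E=[n]^2$. There are $n^4$ answers. The marginal polytope has a linear formulation with $2n^3$ nonnegative variables: choose a distribution on $(x,y,z)$ and one on $(z,w,x)$, and require them to agree on $(x,z)$. This is the \emph{junction tree} program. The value polytope is a product of four simplices and needs only $4n$ variables.
\end{example}

On other databases it pays to use different decompositions for different answers. Let $\tau(\A,\B)$ be the least size of a set $\PP$ of partial answers such that every answer has a tree decomposition for which all its restrictions to bags lie in $\PP$. Standard constructions give a $\{\cup,\times\}$-circuit and a linear formulation of size $O(\tau)$. Our first main result says that linear programming is never substantially better.

\begin{theorem}\label{thm:lp}
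Fix a structure $\A$ with $k$ elements. For every $\B$ of size $N\ge2$ with $\Hom(\A,\B)\neq\emptyset$,
\[
\Omega\bigl(\tau(\A,\B)/\log^{k+1}N\bigr)\;\le\;\xc(M(\A,\B))\;\le\;O(\tau(\A,\B)).
\]
\end{theorem}

There is no restriction on the arity or on self-joins. Taking the worst case over databases identifies the exponent as the \emph{entropic width} $\entw$~\cite{ANS,FKZ}.

\begin{corollary}\label{cor:entw}
Fix $\A$. Then $\xc(M(\A,\B))=O(N^{\entw(\A)}\log N)$. For every $\delta>0$ there are arbitrarily large $\B$ with $\xc(M(\A,\B))\ge N^{\entw(\A)-\delta}$.
\end{corollary}

For semidefinite programs one might expect to save a factor of two in the exponent, because a matrix indexed by assignments to $t$ variables has entries for assignments to $2t$ variables. Our second main result shows that, in terms of the number of elements, the worst-case exponent does not improve at all.

\begin{theorem}\label{thm:sdp}
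Fix a structure $\A$ with $k$ elements, and let $\B_n$ be the structure on $[n]$ in which every relation contains all tuples. Then
\[
\sxc(M(\A,\B_n))=\Omega\bigl(n^{\tw(\A)+1}/\log^k n\bigr).
\]
\end{theorem}

The junction tree program has size $O(n^{\tw(\A)+1})$ on every database with $n$ elements, so the bound is tight up to the logarithmic factors.

These two theorems do not bound $\{\cup,\times\}$-circuits from below; for instance, $\Hom(\A,\B_n)$ has a circuit of size $O(n)$. However, every circuit yields a linear formulation of the \emph{value} polytope of proportional size. Our third result concerns this more succinct model.

\begin{theorem}\label{thm:value}
There is an absolute constant $c>0$ such that for every $\A$ there are arbitrarily large $\B$ with
\[
\sxc(P(\A,\B))\ge N^{c\cdot\subw(\A)^{1/4}}.
\]
If $\A$ has arity $a$, the same holds with exponent $c\cdot\tw(\A)/(a\log(\tw(\A)+2))$.
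\end{theorem}

Since $\entw\le\subw$, a class of queries has formulations of size $g(\A)\cdot N^{O(1)}$ if and only if it has bounded submodular width. This holds for both polytopes and for both kinds of formulation. The first part of Theorem~\ref{thm:value} implies the unbounded arity lower bound of~\cite{BV}. The second part falls short of their bounded arity exponent by a logarithmic factor.

\paragraph{Techniques.}
Each proof combines a \emph{lifting theorem} with a \emph{gadget}. A gadget is a nonnegative cost function over a constant-size alphabet whose nonnegativity cannot be certified from a given family $\F$ of sets of variables. We label the database elements at random with letters of this alphabet, which gives many valid inequalities. The lifting theorem says that a formulation implying all of them is almost as large as a list of the assignments to some set outside $\F$. It works for any distribution on the answers and loses nothing in the exponent.

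The gadgets must then be lossless too. For linear programs we construct one whenever $\F$ does not contain the bags of a tree decomposition. We unravel $\F$ into an infinite tree-like instance and use a theorem of Herwig and Lascar to make it finite while keeping its symmetries. Averaging over the symmetries gives consistent local distributions.

For semidefinite programs we construct a gadget from any bramble. We split a point of a high-dimensional lattice into additive shares, one for each member of the bramble. Its squared distance from a target is a sum of terms that involve at most two shares, and so it is a legitimate cost function. A sum-of-squares certificate in which every summand of every squared function misses a share can combine only boundedly many Fourier frequencies at a time. We show that such certificates cannot prove that the target is far from the lattice.

\paragraph{Further related work.}
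Exact exponents were known for monotone circuits over semirings. Komarath, Pandey and Rahul~\cite{KPR} obtained $n^{\tw+1}$, and Fan, Koutris and Zhao~\cite{FKZ} obtained the entropic width. Schoell and Vinall-Smeeth~\cite{SV} recently refined the bounds for $\{\cup,\times\}$-circuits and their subclasses. These results reason about the structure of a circuit and do not apply to extended formulations. For Boolean domains, Aboulker et al.~\cite{AFHMS} proved a linear extension complexity bound of $2^{\Omega(\tw)}$ on proper minor-closed classes. Faenza, Mu\~noz and Pokutta~\cite{FMP} showed that some sets of a given treewidth need semidefinite formulations of size exponential in it.

Lifting from local certificates to arbitrary formulations is due to Chan et al.~\cite{CLRS} for linear programs, see also~\cite{KMR}, and to Lee, Raghavendra and Steurer~\cite{LRS} for semidefinite programs. See~\cite{KL} for recent exponential bounds. Our lifting proofs follow the plans of~\cite{CLRS,LRS}. We adapt them to arbitrary answer distributions, and we remove the loss of a factor of two or more in the exponent of the bound in~\cite{LRS}.

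The linear gadget is a probabilistic counterpart of the tree projection theorem~\cite{SS}. It extends Vorob'ev's theorem~\cite{Vor}, and the case where $\F$ consists of all small sets is treated in~\cite{CRZ}. Assigning shares to touching sets is the idea behind replicated secret sharing~\cite{Mau} and Marx's embeddings~\cite{Marx10}. Our use of Poisson summation is in the tradition of Banaszczyk~\cite{Ban}.

\section{Preliminaries}

\paragraph{Functions and sets.}
We write $[n]=\{1,\dots,n\}$, and $h|_F$ for the restriction of a map $h$ to $F$. A \emph{downset} on a set $A$ is a non-empty family of subsets of $A$ that is closed under taking subsets. A function on $\Sigma^A$ is an \emph{$F$-junta} if it depends only on the coordinates in $F$. Multiplicative constants in size bounds may depend on the query.

\paragraph{Hypergraphs and brambles.}
All hypergraphs $\HH=(A,E)$ are finite and non-empty, and every vertex lies in an edge. Two vertices are adjacent if they lie in a common edge; this defines the Gaifman graph. A \emph{tree decomposition} assigns a bag $\beta(t)\subseteq A$ to each node $t$ of a tree. Every edge must lie in a bag, and the nodes whose bags contain any given vertex must form a subtree.

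A \emph{bramble} is a non-empty family of non-empty connected vertex sets such that any two of them are met by a common edge. A \emph{cover} of a bramble is a vertex set that meets all its members.

\paragraph{Width measures.}
For a function $b$ on subsets of $A$, the \emph{$b$-width} of $\HH$ is the minimum of $\max_t b(\beta(t))$ over all tree decompositions. The treewidth is the $b$-width for $b(F)=|F|-1$. The submodular width is the supremum of the $b$-width over all monotone submodular $b$ with $b(\emptyset)=0$ and $b(e)\le1$ for $e\in E$. The entropic width is the supremum over the functions
\[
b(F)=H(X_F)\big/\max_{e\in E}H(X_e),
\]
where $(X_v)_{v\in A}$ is a non-constant random vector with finite support and $H$ denotes entropy. Thus $\entw\le\subw$.

\begin{theorem}[Seymour and Thomas~\cite{ST}]\label{thm:st}
A hypergraph of treewidth $w$ has a bramble all of whose covers have at least $w+1$ vertices.
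\end{theorem}

\paragraph{Structures and homomorphisms.}
Signatures are finite and relational. Structures $\A,\B$ have finite universes $A,B$, and the size $N$ of $\B$ is its number of tuples. A homomorphism is a map $A\to B$ that sends each tuple of each relation of $\A$ to a tuple of the corresponding relation of $\B$. The hypergraph of $\A$ has an edge for the set of entries of each tuple, and the widths of $\A$ are those of its hypergraph. We assume that every element of $\A$ occurs in a tuple and put $k=|A|$, so that $|\Hom(\A,\B)|\le N^k$.

\section{Homomorphisms and Extended Formulations}

\begin{definition}
Let $\HH=(A,E)$ be a hypergraph and $\R$ a non-empty set of maps $A\to B$, with $B$ finite. Encode $h\in\R$ by the vector that has a coordinate for each $e\in E$ and $p\colon e\to B$, equal to $1$ if $h|_e=p$ and to $0$ otherwise. The convex hull of these vectors is $M(\HH,\R)$.

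For $\R=\Hom(\A,\B)$ we obtain the \emph{marginal polytope} $M(\A,\B)$ by taking the hypergraph of $\A$. We obtain the \emph{value polytope} $P(\A,\B)$ by taking the singletons as edges.
\end{definition}

A \emph{linear formulation} of size $r\ge1$ expresses a polytope as an affine image of the intersection of $\RR_{\ge0}^r$ with an affine subspace. A \emph{semidefinite formulation} uses the cone of positive semidefinite (psd) $r\times r$ matrices instead. We have $\sxc\le\xc$. Neither quantity increases on passing to a face or an affine image, and $P(\A,\B)$ is an affine image of $M(\A,\B)$. Our lower bounds start from the factorisation theorem.

\begin{theorem}[\cite{Yan,FMPTW,GPT}]\label{thm:fact}
Suppose that a polytope has a semidefinite formulation of size $r$. Then there are psd matrices of order $r+1$, namely $U_x$ for each vertex $x$ and $W_c$ for each affine function $c$ that is nonnegative on the polytope, such that $c(x)=\tr(U_xW_c)$. For a linear formulation the matrices can be taken to be diagonal.
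\end{theorem}

\subsection{Upper Bounds on Representation Size}

A $\{\cup,\times\}$-circuit has inputs of the form $v\mapsto b$. Its gates form the union of two sets of maps with the same domain, or the product of two sets of maps with disjoint domains. A circuit for $\Hom(\A,\B)$ gives a linear formulation of $P(\A,\B)$ of proportional size~\cite{MRC,CDD}. One sends a unit of flow down from the output, splitting it at unions and copying it at products. For the marginal polytope we use decompositions directly.

\begin{definition}
A set $\PP$ of partial maps from $A$ to $B$ \emph{decomposes} $\Hom(\A,\B)$ if for every homomorphism $h$ there is a tree decomposition of $\A$ with $h|_{\beta(t)}\in\PP$ for all $t$. The least size of such a set is $\tau(\A,\B)$.
\end{definition}

\begin{lemma}\label{lem:upper}
$\xc(M(\A,\B))=O(\tau(\A,\B))$.
\end{lemma}

\begin{proof}
Take a smallest $\PP$. Each of its members is then the restriction of a homomorphism. By absorbing bags into neighbours that contain them, we may confine ourselves to the constantly many decompositions $T$ with at most $k$ nodes.

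For each $T$ and each node $t$, introduce nonnegative variables that describe a measure on the members of $\PP$ with domain $\beta(t)$. Require the measures at adjacent nodes to have the same marginal on the intersection of their bags. In particular, all measures for $T$ have the same mass. Require these masses to sum to $1$ over all $T$.

Consistent measures along a tree glue to a measure on maps $A\to B$. These maps are homomorphisms, because every edge lies in a bag. Conversely, every homomorphism gives a feasible solution. So the edge marginals, summed over $T$, range exactly over $M(\A,\B)$.
\end{proof}

\section{Lower Bounds for Formulations via Gadgets}

Fix a hypergraph $\HH=(A,E)$ with $k$ vertices and a downset $\F$ on $A$. Let $V_\F$ be the linear span of the real $F$-juntas with $F\in\F$.

\begin{definition}\label{def:gadget}
A \emph{gadget} for $\F$ consists of a finite set $\Sigma$ and functions $f,D\colon\Sigma^A\to\RR$. We require that $f$ is nonnegative, that $f$ is a sum of $e$-juntas with $e\in E$, and that $\Ex[Df]<0$ under the uniform distribution. The gadget is
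\begin{itemize}
\item \emph{linear} if $\Ex[Dg]\ge0$ for every nonnegative $F$-junta $g$ with $F\in\F$;
\item \emph{semidefinite} if $\Ex[Dg^2]\ge0$ for every $g\in V_\F$.
\end{itemize}
\end{definition}

\begin{definition}
Let $s\ge1$. A distribution $\mu$ on maps $h\colon A\to B$ is \emph{$(\F,s)$-spread} if $\Pr_\mu[h|_F=p]\le1/s$ for all $F\notin\F$ and all $p\colon F\to B$.
\end{definition}

\begin{theorem}[Lifting]\label{thm:lift}
Suppose that $\R$ carries an $(\F,s)$-spread distribution. If $\F$ has a linear gadget, then $\xc(M(\HH,\R))=\Omega(s/\log^k(2s))$. If $\F$ has a semidefinite gadget, then the same bound holds for $\sxc(M(\HH,\R))$. The constant depends only on $k$ and the gadget.
\end{theorem}

\begin{proof}
Scale the gadget so that $0\le f\le1$ and $|D|\le1$, and put $\varepsilon=-\Ex[Df]>0$. Let $h$ be drawn from the spread distribution $\mu$, and let $\ell\colon A\times B\to\Sigma$ be a uniformly random labelling. Write $\ell(h)=(\ell(v,h(v)))_{v\in A}$. For each fixed $h$ this is uniform on $\Sigma^A$.

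For each $\ell$, the function $h\mapsto f(\ell(h))$ is nonnegative and linear in the encoding of $h$. Theorem~\ref{thm:fact} therefore gives
\[
f(\ell(h))=\tr(U_hW_\ell).
\]
We only consider $h$ in the support of $\mu$. By restricting to the range of $\Ex_hU_h$ and changing basis, we may assume that $\Ex_hU_h=I$. This keeps diagonal matrices diagonal. Let $r$ be the resulting order. It exceeds the size of the formulation by at most one, so it suffices to prove that $r\log^k(2r)=\Omega(s)$.

We have $\tr W_\ell=\Ex_hf(\ell(h))\le1$. Let $\R'$ be the set of $h$ with $\tr U_h\le2r$. By Markov's inequality, $\mu(\R')\ge1/2$. Define
\[
Q_\ell=\sum_{h\in\R'}\mu(h)D(\ell(h))\,U_h .
\]
Then $-I\preceq Q_\ell\preceq I$ and $\Ex_\ell\tr(Q_\ell W_\ell)=-\varepsilon\mu(\R')\le-\varepsilon/2$. Hence the variable $\max(0,-\lambda_{\min}(Q_\ell))\in[0,1]$ has mean at least $\varepsilon/2$, and so
\begin{equation}\label{eq:neg}
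\Pr_\ell[\lambda_{\min}(Q_\ell)\le-\varepsilon/4]\ge\varepsilon/4 .
\end{equation}

\emph{The linear case.}
Each diagonal entry of $Q_\ell$ has the form $\sum_h\pi(h)D(\ell(h))$, where $\pi\le2r\mu$ is a measure of mass at most $1$ that does not depend on $\ell$. For a partial map $p$, let $\pi(p)$ be the mass of its extensions, except that we put $\pi(p)=1$ for the empty map.

Let $L\ge1$ be a parameter. Call a partial map $p$ with domain $F$ \emph{heavy} if $\pi(p)\ge L^{-|F|}$. There are at most $(2L)^k$ heavy maps, and their values $\pi(p)$ sum to at most $2^k$. Assign each $h$ to one of its maximal heavy restrictions. Let $Z_p(\ell)$ be the contribution to the entry of the maps assigned to $p$.

Suppose that $p$ has domain $F\in\F$, and condition on the labels $\ell(v,p(v))$ for $v\in F$. Since the gadget is linear, $Z_p$ has nonnegative conditional mean. By maximality, changing one label $\ell(v,b)$ with $v\notin F$ changes $Z_p$ by at most a number $c_{v,b}\le2L^{-|F|-1}\le2\pi(p)/L$. Here we can take $c_{v,b}$ to be twice the mass of the maps assigned to $p$ with $h(v)=b$, so that $\sum c_{v,b}\le2k\pi(p)$. McDiarmid's inequality gives
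\[
\Pr[Z_p<-\eta\pi(p)]\le\exp(-\eta^2L/(2k)),\qquad\text{where }\eta=2^{-k-3}\varepsilon .
\]

Choose $L=O(\log(2r))$ such that $r(2L)^k\exp(-\eta^2L/(2k))<\varepsilon/4$. By~\eqref{eq:neg} there is a labelling for which none of these events occurs in any entry, but some entry is at most $-\varepsilon/4$. In that entry, the heavy maps with domain in $\F$ contribute at least $-\varepsilon/8$ in total. Every other heavy map has $|Z_p|\le2r/s$, because $\mu$ is spread. So $(2L)^k\cdot2r/s\ge\varepsilon/8$, as required.

\emph{The semidefinite case.}
Put $m_j=\Ex_\ell\tr((I-Q_\ell)^j)$. Fix $j\ge1$ and let $Y=(I-Q_\ell)^j$. This matrix is a sum of functions that each depend on at most $jk$ labels. Take an orthonormal basis of the real functions on $\Sigma$ that contains the constant $1$, and expand $Y=\sum_\alpha Y_\alpha\chi_\alpha(\ell)$ in the product basis. Each $\chi_\alpha$ that occurs depends on a set $S_\alpha\subseteq A\times B$ of at most $jk$ labels.

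Let $F(\alpha,h)=\{v:(v,h(v))\in S_\alpha\}$. At most $(jk+1)^k$ partial maps have their graph inside $S_\alpha$, so
\begin{equation}\label{eq:hit}
\Pr_h[F(\alpha,h)\notin\F]\le(jk+1)^k/s .
\end{equation}
For each $h$ write $Y=Y'+Y''$, where $Y'$ consists of the terms with $F(\alpha,h)\in\F$. For a matrix $X$ depending on $h$ and $\ell$, define the seminorm
\[
\|X\|_*^2=\sum_{h\in\R'}\mu(h)\,\Ex_\ell\|U_h^{1/2}X\|_{\mathrm F}^2 ,
\]
where $\|\cdot\|_{\mathrm F}$ is the Frobenius norm. Orthogonality and $\Ex_hU_h=I$ give $\|Y'\|_*^2\le\|Y\|_*^2\le m_{2j}$. From~\eqref{eq:hit} and $U_h\preceq2rI$ we get
\[
\|Y''\|_*^2\le\delta^2\sum_\alpha\|Y_\alpha\|_{\mathrm F}^2=\delta^2m_{2j},
\qquad\text{where }\delta^2=2r(jk+1)^k/s .
\]

Fix $h$ and all labels other than those in $\ell(h)$. As a function of $\ell(h)$, every entry of $U_h^{1/2}Y'$ then lies in $V_\F$. Since the gadget is semidefinite, $\Ex_\ell[D(\ell(h))\|U_h^{1/2}Y'\|_{\mathrm F}^2]\ge0$. The Cauchy--Schwarz inequality now yields
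\[
m_{2j}-m_{2j+1}=\Ex_\ell\tr(YQ_\ell Y)\ge-2\|Y'\|_*\|Y''\|_*-\|Y''\|_*^2\ge-(2\delta+\delta^2)m_{2j}.
\]

The numbers $m_i/r$ are the moments of a nonnegative random variable, namely a random eigenvalue of $I-Q_\ell$. The power mean inequality and~\eqref{eq:neg} therefore give
\[
(1+\delta)^2\ge\frac{m_{2j+1}}{m_{2j}}\ge\Bigl(\frac{m_{2j}}r\Bigr)^{1/(2j)}
\ge\Bigl(\frac{\varepsilon}{4r}\Bigr)^{1/(2j)}\Bigl(1+\frac\varepsilon4\Bigr).
\]
For some $j=O(\log(2r))$ the right-hand side is at least $1+\varepsilon/8$. Thus $\delta=\Omega(1)$, which is the required bound.
\end{proof}

\section{Tight Lower Bounds for Linear Formulations}

Call a downset \emph{insufficient} if it does not contain all the bags of any tree decomposition of $\HH$. To prove Theorem~\ref{thm:lp} we find a spread distribution for some insufficient downset, and a linear gadget for every insufficient downset. The first step is a greedy covering argument, similar to the size bounds for disjunctive Datalog in~\cite{ANS}.

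\begin{lemma}\label{lem:greedy}
Let $\R=\Hom(\A,\B)\ne\emptyset$. There are an insufficient downset $\F$ and an $(\F,s)$-spread distribution on $\R$ with $s\le N^k$ and $\tau(\A,\B)=O(s\log N)$.
\end{lemma}

\begin{proof}
Choose $s$ as large as possible such that the uniform distribution on some non-empty subset of $\R$ is $(\F,s)$-spread for some insufficient $\F$. The downset $\{\emptyset\}$ is insufficient, and no insufficient downset contains $A$. So $1\le s\le|\R|$.

Now let $\F$ be any insufficient downset. By the choice of $s$, in every non-empty subset of $\R$ at least a $1/s$ fraction of the maps extend a single partial map with domain outside $\F$. Choosing greedily, we find $O(s\log N)$ such partial maps so that every $h\in\R$ extends one of them. Let $\PP$ consist of the maps chosen for all insufficient $\F$, together with their restrictions. Then $|\PP|=O(s\log N)$.

For $h\in\R$ consider the downset $\F_h=\{F:h|_F\in\PP\}$. If it were insufficient, we would have put some $h|_F$ with $F\notin\F_h$ into $\PP$, which is a contradiction. So $\PP$ decomposes $\R$.
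\end{proof}

For the second step we use the following extension theorem. A partial automorphism is an isomorphism between two induced substructures.

\begin{theorem}[{Herwig and Lascar~\cite[Theorem 3.2]{HL}}]\label{thm:hl}
Let $\mathcal T$ be a finite structure, and let $\mathcal U$ be a possibly infinite structure that admits no homomorphism from $\mathcal T$. Let $\mathcal U_0$ be a finite induced substructure of $\mathcal U$, and let $\Pi$ be a set of partial automorphisms of $\mathcal U_0$ that each extend to an automorphism of $\mathcal U$. Then $\mathcal U_0$ has a finite extension $\mathcal M$ that admits no homomorphism from $\mathcal T$ and in which each member of $\Pi$ extends to an automorphism.
\end{theorem}

\begin{lemma}\label{lem:lingadget}
Every insufficient downset has a linear gadget.
\end{lemma}

\begin{proof}
If some edge $e$ is not in $\F$, take $\Sigma=\{-1,1\}$, $D(\sigma)=\prod_{v\in e}\sigma_v$ and $f=1-D$. Then $\Ex[Df]=-1$, and $D$ is orthogonal to $V_\F$. So assume that $E\subseteq\F$.

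We use a signature with one relation $R_e$ for each edge $e$, whose positions are indexed by $e$. Let $\mathcal T$ be the structure on $A$ in which $R_e$ consists of the tuple $(v)_{v\in e}$.

\emph{An infinite structure.}
Take the tree whose nodes have labels $\beta(t)\in\F$ and in which every node has exactly one neighbour with each label other than its own. It is the universal cover of the complete graph on $\F$. Any two nodes with the same label are related by a label-preserving automorphism.

For $v\in\beta(t)$, let $[v,t]$ be the pair formed by $v$ and by the component of $t$ in the subforest of nodes whose label contains $v$. These pairs are the elements of $\mathcal U$. The relation $R_e$ consists of all tuples $([v,t])_{v\in e}$ with $e\subseteq\beta(t)$. Label-preserving automorphisms of the tree induce automorphisms of $\mathcal U$.

A homomorphism from $\mathcal T$ to $\mathcal U$ would give each $v$ a subtree $T_v$ of nodes whose labels contain $v$. For each edge $e$, the subtrees $T_v$ with $v\in e$ would share a node. On a finite subtree containing one such node per ed/ge, the bags $\{v:t\in T_v\}\subseteq\beta(t)$ would form a tree decomposition with all bags in $\F$. So there is no such homomorphism.

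\emph{Consistent distributions.}
For each $F\in\F$ choose a node $t_F$ labelled $F$, and let $a_F=([v,t_F])_{v\in F}$. Let $\mathcal U_0$ be induced by the entries of these tuples. If $F'\subsetneq F$, some automorphism of the tree takes $t_{F'}$ to the neighbour of $t_F$ labelled $F'$. The induced automorphism of $\mathcal U$ takes $a_{F'}$ to $a_F|_{F'}$.

Apply Theorem~\ref{thm:hl} to these partial automorphisms, and let $\Sigma$ be the universe of $\mathcal M$. Let $\nu_F$ be the distribution of the image of $a_F$ under a uniformly random automorphism of $\mathcal M$. Since $a_{F'}$ and $a_F|_{F'}$ lie in the same orbit, the marginal of $\nu_F$ on $F'$ is $\nu_{F'}$. Also, $\nu_e$ is supported on $R_e^{\mathcal M}$.

\emph{The gadget.}
Let
\[
f(\sigma)=|\{e\in E:\sigma|_e\notin R_e^{\mathcal M}\}|-1 .
\]
This is nonnegative because $\mathcal T$ has no homomorphism to $\mathcal M$. Let $D_F$ be the density of $\nu_F$ relative to the uniform distribution, viewed as an $F$-junta, and set
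\[
D=\sum_{F\in\F}\ \sum_{F'\subseteq F}(-1)^{|F\setminus F'|}D_{F'} .
\]
By consistency, averaging the inner sum over any coordinate in $F$ gives zero. So conditioning on the coordinates in $F_0\in\F$ leaves only the terms with $F\subseteq F_0$. These sum to $D_{F_0}$ by M\"obius inversion. Thus $\Ex[Dg]=\Ex_{\nu_{F_0}}g$ for every $F_0$-junta $g$. This gives both the positivity condition and $\Ex[Df]=-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lp}]
The upper bound is Lemma~\ref{lem:upper}. For the lower bound, apply Theorem~\ref{thm:lift} to the distribution from Lemma~\ref{lem:greedy} and the gadget from Lemma~\ref{lem:lingadget}. There are finitely many downsets on $A$, so the constant depends only on $\A$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:entw}]
Let $X$ have the distribution from Lemma~\ref{lem:greedy}. Every edge has entropy at most $\log N$. Every tree decomposition has a bag outside $\F$, and this bag has entropy at least $\log s$. So $s\le N^{\entw(\A)}$, which gives the upper bound.

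For the lower bound we use the method of types. By continuity, there is a random vector $X$ with rational probabilities such that $w/w_0>\entw(\A)-\delta$. Here $w$ is the width for the function $F\mapsto H(X_F)$, and $w_0=\max_eH(X_e)$. The downset $\F=\{F:H(X_F)<w\}$ is insufficient.

Let $q$ be a large multiple of the denominators. Choose a uniformly random sequence of $q$ vectors whose empirical distribution is exactly that of $X$. Let $h(v)$ be the sequence of their $v$-coordinates. Then $h|_F$ is uniform on a set of size $2^{qH(X_F)-O(\log q)}$. So $h$ is $(\F,s)$-spread with $s=2^{qw-O(\log q)}$.

Let the relations of $\B$ consist of the images of the tuples of $\A$ under all these maps $h$. Each $h$ is then a homomorphism, and $N=2^{qw_0\pm O(\log q)}$. Theorem~\ref{thm:lift} and Lemma~\ref{lem:lingadget} finish the proof.
\end{proof}

\section{Treewidth Lower Bound for Semidefinite Formulations}

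For a bramble $X_1,\dots,X_m$, the sets that do not cover it form a downset. In this section we prove the following statement.

\begin{theorem}\label{thm:bramble}
For every bramble, the downset of its non-covers has a semidefinite gadget.
\end{theorem}

The core of the proof is a fact about functions of $m$ variables. Call $g(x_1,\dots,x_m)$ \emph{degenerate} if it is a sum $g_1+\dots+g_m$ in which $g_i$ does not depend on $x_i$.

\begin{lemma}\label{lem:core}
For every $m\ge1$ there are a lattice $\Lambda$, a quadratic polynomial $\phi$ that is nonnegative on $\Lambda$, and a finite set $\Sigma_0\subset\Lambda$ with the following property. On $\Sigma_0^m$, the function $\phi(x_1+\dots+x_m)$ is not a sum of squares of degenerate functions.
\end{lemma}

The freedom to choose the alphabet matters here. Every nonnegative quadratic form on $\{-1,1\}^m$ is a sum of squares of polynomials of degree at most $\lceil m/2\rceil$~\cite{FSP}.

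\subsection{Preliminaries to the Proof}

We write $\hat\rho(t)=\int\rho(x)e^{\ii\langle t,x\rangle}dx$. For a full-rank lattice $\Lambda\subset\RR^d$, let
\[
\Lambda^*=\{t:\langle t,x\rangle\in2\pi\mathbb Z\text{ for all }x\in\Lambda\}.
\]
The Poisson summation formula states that $\det\Lambda\cdot\sum_{x\in\Lambda}u(x)=\sum_{\lambda\in\Lambda^*}\hat u(\lambda)$. We use it for continuous $u$ with $u(x)=O((1+\|x\|)^{-d-1})$ and with $\hat u$ of compact support.

An \emph{exponential polynomial of order $m$} is a sum of at most $m$ terms $p_j(x)e^{\ii\langle t_j,x\rangle}$. Here the frequencies $t_j$ lie in $\RR^d$, and the $p_j$ are complex polynomials of degree less than $m$.

\begin{lemma}\label{lem:lattice}
For every $L>0$ and all sufficiently large $d$, there are a lattice $\Lambda\subset\RR^d$ and a point $o$ such that $\operatorname{dist}(o,\Lambda)\ge2\sqrt d$ and every nonzero vector of $\Lambda^*$ is longer than $L$.
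\end{lemma}

\begin{proof}
By the Minkowski--Hlawka theorem~\cite{Cas}, there is a lattice of determinant $1$ whose nonzero vectors have length at least $c_0\sqrt d$, for an absolute constant $c_0>0$. Its dual has determinant $1$. The covering radius of the dual is therefore at least the radius of the ball of volume $1$, which is at least $c_0\sqrt d$ after decreasing $c_0$ if necessary. Let $\Lambda$ be this dual scaled by $2/c_0$. Its covering radius is at least $2\sqrt d$, and nonzero vectors of $\Lambda^*$ have length at least $\pi c_0^2\sqrt d$.
\end{proof}

\subsection{Lower Bound}

\subsubsection{Simplifying the Certificates}

The function $\phi(x_1+\dots+x_m)$ does not change when a lattice vector is moved from one argument to another. We use this symmetry to turn degenerate functions into exponential polynomials.

\begin{lemma}\label{lem:spectral}
Let $\phi\colon\Lambda\to\RR_{\ge0}$. Suppose that for every finite $\Sigma_0\subset\Lambda$, the function $\phi(x_1+\dots+x_m)$ is a sum of squares of degenerate functions on $\Sigma_0^m$. Then
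\[
\phi(x)=\int_\Omega|g_\omega(x)|^2\,d\omega\qquad(x\in\Lambda),
\]
where $\Omega$ is a $\sigma$-finite measure space and each $g_\omega$ is an exponential polynomial of order $m$.
\end{lemma}

\begin{proof}
For $a\in\Lambda$, let $a^{(i)}\in\Lambda^m$ have $a$ in position $i$ and zero elsewhere. A degenerate function $g$ satisfies
\begin{equation}\label{eq:box}
\sum_{J\subseteq[m]}(-1)^{|J|}\,g\Bigl(\bar x+\sum_{i\in J}a_i^{(i)}\Bigr)=0
\end{equation}
whenever all the arguments lie in its domain.

A representation as a sum of squares gives a psd kernel $K(\bar x,\bar y)=\sum_gg(\bar x)g(\bar y)$ on $\Sigma_0^m$. Its diagonal is $\phi(x_1+\dots+x_m)$, and it satisfies~\eqref{eq:box} in its first argument. The diagonal bounds every entry. Letting $\Sigma_0$ grow and passing to a pointwise convergent subsequence, we obtain such a kernel on all of $\Lambda^m$.

These kernels form a compact convex set in the product topology. The abelian group $\Gamma=\{\bar z\in\Lambda^m:\sum_iz_i=0\}$ acts on this set by translating both arguments. By the Markov--Kakutani fixed point theorem, we may take $K$ to be $\Gamma$-invariant.

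Write $K(\bar x,\bar y)=\langle G(\bar x),G(\bar y)\rangle$ in a complex Hilbert space spanned by the vectors $G(\bar x)$. Then $G$ satisfies~\eqref{eq:box}, and $G(\bar x)\mapsto G(\bar x+\bar z)$ defines a unitary representation of $\Gamma$. By the spectral theorem, we may take the space to be $L^2(\Omega)$, with $\bar z$ acting as multiplication by $\chi_\omega(\bar z)$ for characters $\chi_\omega$ of $\Gamma$.

Put $g_\omega(x)=G(x^{(1)})(\omega)$. Then $\phi(x)=\int|g_\omega(x)|^2d\omega$. Let $\theta_i(a)=\chi_\omega(a^{(i)}-a^{(1)})$, and let $T_a$ denote translation of functions on $\Lambda$ by $a$. For almost every $\omega$, the countably many equations~\eqref{eq:box} give
\[
\prod_{i=1}^m\bigl(1-\theta_i(a_i)T_{a_i}\bigr)\,g_\omega=0\qquad\text{for all }a_1,\dots,a_m\in\Lambda .
\]

In the group algebra $\mathbb C[\Lambda]$, the elements $1-\theta_i(a)T_a$ generate a maximal ideal $\mathfrak m_i$. So $\mathfrak m_1\cdots\mathfrak m_m$ annihilates $g_\omega$. By the Chinese remainder theorem, $g_\omega$ is a sum of at most $m$ functions, each annihilated by some $\mathfrak m_i^m$. After multiplication by $\theta_i$, such a function has vanishing $m$-fold differences, so it is a polynomial of degree less than $m$. Finally, every unitary character of $\Lambda$ has the form $e^{\ii\langle t,\cdot\rangle}$.
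\end{proof}

\subsubsection{Defining a Signed Density}

We next construct a signed density that exponential polynomials of order $m$ cannot distinguish from a probability density. It is essential that the radius $R$ below does not depend on the dimension.

\begin{lemma}\label{lem:density}
For every $m$ there is an $R>0$ such that, for all $d>m$, there is a continuous function $\rho\colon\RR^d\to\RR$ with $\rho(x)=O((1+\|x\|)^{-d-2m-4})$ and the following properties.
\begin{enumerate}
\item $\hat\rho(t)=0$ for $\|t\|\ge R$.
\item $\int\rho=1$ and $\int\|x\|^2\rho(x)\,dx\le3d$.
\item $\int\rho\,|g|^2\ge0$ for every exponential polynomial $g$ of order $m$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $w(\theta)=(m+2)\theta^{-m-3}$, a probability density on $[1,\infty)$, and let $\Psi(z)=\int e^{-\theta z}w(\theta)\,d\theta$. The Gaussian mixture
\[
\rho_0(x)=\int_1^\infty(4\pi\theta)^{-d/2}e^{-\|x\|^2/(4\theta)}\,w(\theta)\,d\theta
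\]
has Fourier transform $\Psi(\|t\|^2)$. Substituting $\theta=\|x\|^2u$ shows that it has the stated decay. Its second moment is $2d(m+2)/(m+1)\le3d$.

Fix a smooth function $\kappa$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. Put $\eta(z)=\Psi(z)\kappa(z/R^2)$, extended by zero to negative $z$. All derivatives of $\Psi$ decay exponentially at $+\infty$. So $\eta$ is a Schwartz function, and it tends to zero in the Schwartz topology as $R\to\infty$.

Let $\rho=\rho_0-\rho_1$, where $\rho_1$ is the real Schwartz function with $\hat\rho_1(t)=\eta(\|t\|^2)$. Property 1 is immediate. Property 2 holds because $\hat\rho_1$ vanishes near the origin, so that all moments of $\rho_1$ are zero.

For property 3, choose an $m$-dimensional subspace $Z$ that contains the frequencies of $g$, and write $x=(\xi,y)\in Z\oplus Z^\perp$. For fixed $\xi$, the function $|g(\xi,y)|^2$ is a nonnegative polynomial in $y$ of degree less than $2m$. It therefore suffices to show that, for every $\xi$, the signed measure $\rho(\xi,y)\,dy$ has the same moments up to degree $2m$ as some nonnegative measure.

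The Fourier transform of this signed measure at $b\in Z^\perp$ is
\begin{equation}\label{eq:slice}
\int_1^\infty e^{-\theta\|b\|^2}w_\xi(\theta)\,d\theta-\eta_\xi(\|b\|^2),
\end{equation}
where
\[
w_\xi(\theta)=\frac{e^{-\|\xi\|^2/(4\theta)}}{(4\pi\theta)^{m/2}}\,w(\theta),
\qquad
\eta_\xi(z)=\frac1{(2\pi)^m}\int_Z\eta(\|a\|^2+z)\,e^{-\ii\langle a,\xi\rangle}\,da .
\]
Neither of these functions depends on $d$.

Put $T=1+\|\xi\|^2$. On $[T,2T]$ we have $w_\xi\ge c_mT^{-2m-3}$, with $c_m>0$ depending only on $m$. As a function of $\xi$, the derivative $\eta_\xi^{(j)}(0)$ is the inverse Fourier transform of $a\mapsto\eta^{(j)}(\|a\|^2)$, which tends to zero in the Schwartz space of $\RR^m$. Hence
\[
|\eta_\xi^{(j)}(0)|\le\varepsilon_R\,T^{-2m-3}\qquad(0\le j\le m),
\]
where $\varepsilon_R$ is independent of $\xi$ and $d$, and tends to $0$ as $R\to\infty$.

Choose polynomials $q_0,\dots,q_m$ with $\int_1^2u^iq_j(u)\,du=\delta_{ij}$ for $0\le i,j\le m$. Define
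\[
v_\xi(\theta)=\sum_{j=0}^m(-1)^j\,\eta_\xi^{(j)}(0)\,T^{-j-1}q_j(\theta/T)
\]
on $[T,2T]$, and $v_\xi=0$ elsewhere. Then $\int e^{-\theta z}v_\xi(\theta)\,d\theta$ and $\eta_\xi(z)$ have the same derivatives at $z=0$ up to order $m$. If $R$ is large enough in terms of $m$, we also have $|v_\xi|\le w_\xi$.

So $\int e^{-\theta\|b\|^2}(w_\xi-v_\xi)(\theta)\,d\theta$ is the Fourier transform of a nonnegative Gaussian mixture. It differs from~\eqref{eq:slice} by a smooth function that is $O(\|b\|^{2m+2})$ at the origin. The moments up to degree $2m$ therefore agree.
\end{proof}

\subsubsection{Analysis}

\begin{proof}[Proof of Lemma~\ref{lem:core}]
Take $R$ from Lemma~\ref{lem:density}. Apply Lemma~\ref{lem:lattice} with $L=mR$ and some $d>m$, and take $\rho$ in this dimension. Define
\[
\phi(x)=\|x-o\|^2-4d,
\qquad
\widetilde{\Ex}[u]=\det\Lambda\cdot\sum_{x\in\Lambda}\rho(x-o)\,u(x).
\]
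Then $\phi\ge0$ on $\Lambda$. For a polynomial $p$ of degree at most $2m$, Poisson summation gives
\begin{equation}\label{eq:poisson}
\widetilde{\Ex}\bigl[p\,e^{\ii\langle t,\cdot\rangle}\bigr]
=\sum_{\lambda\in\Lambda^*}\int\rho(x-o)\,p(x)\,e^{\ii\langle t+\lambda,x\rangle}\,dx .
\end{equation}
By property 1, only terms with $\|t+\lambda\|\le R$ can be nonzero. For $t=0$ this leaves only $\lambda=0$. So property 2 gives $\widetilde{\Ex}[\phi]\le-d$.

We claim that $\widetilde{\Ex}[|g|^2]\ge0$ for every exponential polynomial $g$ of order $m$. Join two of its frequencies if their difference is within distance $R$ of $\Lambda^*$. By~\eqref{eq:poisson}, cross terms between different components of this graph contribute nothing. So we may assume that the graph is connected.

Adding a vector of $\Lambda^*$ to a frequency does not change $g$ on $\Lambda$. By doing so along a spanning tree, we can arrange that all frequencies lie within distance $(m-1)R$ of one another. Nonzero vectors of $\Lambda^*$ are longer than $mR$. Hence only $\lambda=0$ contributes when we apply~\eqref{eq:poisson} to the terms of $|g|^2$, and
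\[
\widetilde{\Ex}[|g|^2]=\int\rho(x)\,|g(x+o)|^2\,dx\ge0
\]
by property 3. This proves the claim.

Suppose that no finite $\Sigma_0$ has the required property. Then Lemma~\ref{lem:spectral} applies. Since $\sum_{x\in\Lambda}|\rho(x-o)|\phi(x)$ is finite, Fubini's theorem gives $\widetilde{\Ex}[\phi]=\int\widetilde{\Ex}[|g_\omega|^2]\,d\omega\ge0$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bramble}]
Let $X_1,\dots,X_m$ be the bramble and $\F$ its downset of non-covers. Take $\phi$ and $\Sigma_0$ from Lemma~\ref{lem:core}, and put $\Sigma=\Sigma_0^m$. For $v\in X_i$, we regard the component $\sigma_{v,i}$ of the letter $\sigma_v$ as the copy of $x_i$ held by $v$.

Since $\phi$ is quadratic, we can write $\phi(x_1+\dots+x_m)=\sum_{i\le j}\phi_{ij}(x_i,x_j)$. For each $i\le j$ choose $u_{ij}\in X_i$ and $v_{ij}\in X_j$ in a common edge. Define
\[
f(\sigma)=\sum_{i\le j}\phi_{ij}(\sigma_{u_{ij},i},\sigma_{v_{ij},j})
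+C\cdot\bigl|\{(i,u,v):u,v\in X_i\text{ adjacent},\ \sigma_{u,i}\ne\sigma_{v,i}\}\bigr| .
\]
This is a sum of edge juntas. If the second term vanishes, then all copies of each $x_i$ agree, because $X_i$ is connected. In that case $f=\phi(\sum_ix_i)\ge0$. So $f$ is nonnegative everywhere once $C$ is large enough.

Now substitute $\sigma_{v,i}=x_i$ for $v\in X_i$, and a fixed value for $v\notin X_i$. This turns $f$ into $\phi(\sum_ix_i)$. Every $F\in\F$ misses some $X_i$, so the substitution turns every member of $V_\F$ into a degenerate function. By Lemma~\ref{lem:core}, $f$ is not a sum of squares of members of $V_\F$. These sums of squares form a closed convex cone in a finite-dimensional space. A hyperplane separating $f$ from this cone gives the function $D$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sdp}]
Take the bramble from Theorem~\ref{thm:st}, and let $\F$ be its downset of non-covers. The uniform distribution on $\Hom(\A,\B_n)=[n]^A$ is $(\F,n^{\tw(\A)+1})$-spread. Apply Theorems~\ref{thm:bramble} and~\ref{thm:lift}.
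\end{proof}

For some queries the same argument is tight on every database.

\begin{corollary}\label{cor:chordal}
If the Gaifman graph of $\A$ is chordal, then Theorem~\ref{thm:lp} also holds with $\sxc$ in place of $\xc$.
\end{corollary}

\begin{proof}
There are at most $k$ maximal cliques, and they are the bags of a tree decomposition. So the homomorphisms have $s\ge\tau(\A,\B)/k$ distinct restrictions to some clique $K$. Choose one homomorphism for each restriction, and take the uniform distribution on the chosen maps. The singletons of $K$ form a bramble whose covers are the supersets of $K$. Apply Theorems~\ref{thm:bramble} and~\ref{thm:lift}.
\end{proof}

For the triangle query, for example, no semidefinite formulation of the marginal polytope saves more than a polylogarithmic factor over listing all answers, on any database.

\section{Submodular Width Lower Bound for the Value Polytope}

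To prove Theorem~\ref{thm:value} we find a hard marginal polytope inside a value polytope. As in~\cite{BV}, the construction is guided by concurrent flows.

A \emph{uniform concurrent flow} of value $\epsilon$ on vertex sets $K_1,\dots,K_q$ assigns, for each $i<j$, weights of total $\epsilon$ to paths from $K_i$ to $K_j$ in the Gaifman graph. Over all pairs together, the paths meeting any one edge must have weight at most $1$. We use two known facts, each valid when the relevant width exceeds an absolute constant.
\begin{enumerate}
\item There are $q=\Omega(\sqrt{\subw})$ disjoint sets, each contained in an edge, that have such a flow of value $\Omega(q^{-3/2})$. This follows from~\cite[Theorem 5.1, Lemmas 6.5 and 6.6]{Marx13} and is stated in this form in~\cite{BV}.
\item In arity $a$ there are $q=\Omega(\tw)$ single vertices that have such a flow of value $\Omega(1/(aq\log q))$. This is the flow with unit vertex capacities from~\cite[Section 3]{Marx10} and~\cite{FHL}, divided by $a$.
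\end{enumerate}
The constants in both statements are absolute.

A \emph{$\gamma$-routing} is a random triple $(u,v,X)$ in which $u$ and $v$ are independent and identically distributed vertices, $X$ is a connected set containing both, and each edge meets $X$ with probability at most $1/\gamma$.

\begin{lemma}\label{lem:routing}
If the hypergraph of $\A$ has a $\gamma$-routing, then there are arbitrarily large $\B$ with $\sxc(P(\A,\B))\ge N^{\gamma/3}$.
\end{lemma}

\begin{proof}
Let $I$ be the support of the routing, and give $\iota\in I$ the weight $w_\iota=\gamma\Pr[\iota]$. For $z\in A$, let $I_z$ be the set of triples whose set $X$ contains $z$. Let $\HH^*$ be the hypergraph on $I$ whose edges are the non-empty sets $I_z$. For large $n$, put $\R^*=\prod_{\iota\in I}[\lceil n^{w_\iota}\rceil]$.

For $y\in\R^*$ define $h_y(z)=(z,y|_{I_z})$. Let the relations of $\B$ consist of the images of the tuples of $\A$ under all maps $h_y$. The triples whose sets meet a given edge have total weight at most $1$. So $N=O(n)$, and $N$ tends to infinity with $n$.

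Consider the face of $P(\A,\B)$ on which every $z$ is mapped to an element with first component $z$. In a homomorphism on this face, adjacent variables agree on the coordinates $y_\iota$ that they share. Since each set $X$ is connected, the homomorphism is some $h_y$. The face therefore projects onto $M(\HH^*,\R^*)$.

Let $\alpha$ be the distribution of $u$. For $C\subseteq I$, let $Z(C)$ be the set of vertices that occur as $u$ or $v$ in a triple of $C$. The connected sets $C$ of $\HH^*$ with $\alpha(Z(C))>1/2$ form a bramble. Indeed, for any two of them there is a common $z\in Z(C)\cap Z(C')$, and the edge $I_z$ meets both.

Suppose that $F\subseteq I$ has weight less than $\gamma/2$. The components $C$ of $\HH^*-F$ have pairwise disjoint sets $Z(C)$, so
\[
\tfrac12<\Pr[\iota\notin F]\le\sum_C\alpha(Z(C))^2\le\max_C\alpha(Z(C)).
\]
Thus the bramble is non-empty and $F$ does not cover it. Every cover therefore has weight at least $\gamma/2$. So the uniform distribution on $\R^*$ is $(\F,n^{\gamma/2})$-spread, where $\F$ is the downset of non-covers. Theorems~\ref{thm:bramble} and~\ref{thm:lift} give the lower bound $n^{\gamma/2-o(1)}$.
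\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:value}]
A constant triple is a $1$-routing, which deals with small widths. Otherwise take one of the two flows above, with $q\ge2$.

For $i\ne j$, normalising the weights gives a distribution on paths between $K_i$ and $K_j$. Let $\alpha_i$ be the distribution of the endpoint in $K_i$ of such a path, for uniformly random $j\ne i$. Choose $i,j\in[q]$ independently and uniformly. Then choose, independently, $u\sim\alpha_i$, $v\sim\alpha_j$ and, if $i\ne j$, a random path between $K_i$ and $K_j$. Let $X$ consist of $u$, $v$ and this path. It is connected, because each $K_i$ lies in an edge.

A fixed edge meets each of $u$, $v$ and the path with probability at most $2/(q(q-1)\epsilon)$. So we have a $\gamma$-routing with $\gamma=q(q-1)\epsilon/6$. For the first flow this is $\Omega(\subw^{1/4})$. For the second it is $\Omega(\tw/(a\log(\tw+2)))$. Apply Lemma~\ref{lem:routing}.
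\end{proof}

\section{Conclusions}

For the marginal polytope of a fixed join query, tree decompositions give the smallest linear formulations on every database, up to polylogarithmic factors. Up to such factors they also give the smallest semidefinite formulations in the worst case over databases with $n$ elements. For both the marginal and the value polytope, bounded submodular width is exactly the condition for formulations of fixed-parameter size.

Two questions remain. First, does Theorem~\ref{thm:lp} hold for semidefinite formulations of all queries? Corollary~\ref{cor:chordal} covers chordal Gaifman graphs. By Theorem~\ref{thm:lift}, it would suffice to find a semidefinite gadget for every insufficient downset, whereas our construction needs a bramble. Second, what is the exact exponent for the value polytope? In particular, we do not know whether the logarithm in Theorem~\ref{thm:value} is necessary. If it is, then by~\cite{BV} there are classes of queries of bounded arity on which extended formulations beat $\{\cup,\times\}$-circuits by an unbounded factor in the exponent.

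\end{document}
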